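\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{{\rm i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title[Sharp size bounds for Hurwitz-type multiples]{Sharp size bounds for Hurwitz-type multiples of real stable matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The rectangular block Hankel criterion of Ni, Hu and Zhan requires Hermitian Markov parameters. A Hurwitz stable real $p\times p$ matrix polynomial $F$ without this property can still be certified through a multiple that passes the test. We ask how large the total order of the two Hankel matrices must then be. Let $p\ge2$ and $N=\deg\det F\ge2$. For left multiples the worst case is exactly $2N-2$, and at least $2N-p-2$ is needed on an open set of monic polynomials. If $F$ is monic of degree $n\geq2$ and the left multiple must have a nonsingular leading coefficient, as in the earlier criterion with square blocks, the worst-case degree is exactly $\lfloor n(p+2)/4\rfloor+\lfloor (n(p+2)+1)/4\rfloor$, so that the order grows to about $(p+2)N/2$. For right multiples order $2N$ suffices, and this is optimal for even $N$. For almost all stable monic $2\times2$ polynomials, however, the least order for right multiples is $\lfloor(4N+1)/3\rfloor$.
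\end{abstract}

\maketitle

\section{Introduction}

Consider a regular $p\times p$ matrix polynomial with real coefficients
\[
F(\lambda)=A_0\lambda^n+A_1\lambda^{n-1}+\cdots+A_n ,
\]
and call $N=\deg\det F$ its \emph{size}. We say that $F$ is (Hurwitz) \emph{stable} if all zeros of $\det F$ have negative real parts. This happens precisely when all solutions of $F(\frac{d}{dt})y=0$ decay.

A real scalar polynomial is stable exactly when two Hankel matrices of its Markov parameters are positive definite \cite[Chapter XV]{Gan}. Zhan and Dyachenko \cite{XD} extended this test to monic matrix polynomials, and thereby to those with a nonsingular leading coefficient. Ni, Hu and Zhan \cite{NHZ} extended it to column reduced polynomials by allowing rectangular Hankel blocks, and quasi-stability was later treated in the same framework \cite{ZNKH}. The orders of the two Hankel matrices add up to the size of the tested polynomial. All these matrix criteria assume that the Markov parameters are Hermitian, which for $p\ge2$ is a nongeneric condition and cannot simply be dropped \cite[Claims 2.4--2.5]{XD}. Borrowing a name from Choque-Rivero \cite{Cho15}, we say that a column reduced polynomial is of \emph{Hurwitz type} if it is stable and its Markov parameters are Hermitian. These are the polynomials that the criterion of \cite{NHZ} certifies.

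One way to reach other polynomials is to enlarge them. Choque-Rivero \cite[Theorem 5.1]{Cho25} proposed to realize $F$ as the even part of a monic Hurwitz-type polynomial. This gives a sufficient condition only, since such even parts have real spectrum. A way that always works is to pass to a left multiple $VF$ or a right multiple $FV$, where $V$ is a matrix polynomial. These operations extend the two preprocessing steps of \cite{NHZ}, namely the QR normalization and the column reduction. A Hurwitz-type multiple proves that $F$ is stable. Conversely, a stable $F$ has the Hurwitz-type multiple $(\det F)I_p$, of size $pN$. The least size of such a multiple therefore measures the price of removing the Hermitian hypothesis in this way. We are not aware of published lower bounds for it beyond the trivial bound $N$.

We obtain the following answers for stable real $F$ with $p\ge2$ and $N\ge2$.
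\begin{enumerate}
\item[(a)] There is a Hurwitz-type left multiple of size at most $2N-2$, and this is optimal for all $p$ and $N$ (Theorem \ref{ThmLeft}). Size at least $2N-p-2$ is necessary on a nonempty open set of monic polynomials of any given degree (Theorem \ref{ThmOpen}).
\item[(b)] If $F$ is monic of degree $n\ge2$ and the left multiple must have a nonsingular leading coefficient, then the worst-case degree is exactly
\begin{equation}\label{beta}
\beta(n,p):=\Big\lfloor\frac{n(p+2)}4\Big\rfloor+\Big\lfloor\frac{n(p+2)+1}4\Big\rfloor
\end{equation}
(Theorem \ref{ThmSquare}). The corresponding size is about $(p+2)N/2$.
\item[(c)] There is a Hurwitz-type right multiple of size $2N$, and this is optimal for even $N$ (Theorem \ref{ThmRight}). For almost all monic $F$ with $p=2$, the least size is only $\lfloor(4N+1)/3\rfloor$ (Theorem \ref{ThmGeneric}).
\end{enumerate}
By (a) and (b), the rectangular blocks of \cite{NHZ} matter even when $F$ is monic: for left multiples they reduce the worst-case size by a factor of about $(p+2)/4$. All our upper bounds use real multipliers, and all lower bounds allow complex ones.

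The proofs draw on several classical ideas. The constructions combine Graeffe's root squaring with the Popov form \cite{Kai} and spectral factorization \cite{Yak,You}. Positivity is enforced by adding a large semidefinite term, as in the polynomial interpolation of Alpay and Lewkowicz \cite{AL}. The count of sign changes in Theorem \ref{ThmOpen} comes from the theory of multiple orthogonal polynomials \cite{NS}. Right multiples lead to symmetric inner functions. The extra degree forced by symmetry has been studied for such functions in Darlington synthesis \cite{BEGO}, where a block of the inner function is prescribed rather than a divisor.

Section \ref{Sec2} recalls the criterion and two standard tools. Section \ref{Sec3} reformulates the Hermitian condition and prepares the constructions. Section \ref{Sec4} contains the main results, first for left and then for right multiples.

\section{Preliminaries}\label{Sec2}

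We write $e_1,\dots,e_p$ for the standard basis vectors, $A\succ0$ for positive definiteness, and $G^\vee(\lambda):=G(\bar\lambda)^*$. The \emph{spectral density} of $G\in\C[\lambda]^{p\times p}$ is
\[
\Phi_G(\lambda):=G^\vee(-\lambda)G(\lambda).
\]
It satisfies $\Phi_G^\vee(\lambda)=\Phi_G(-\lambda)$. If $G$ is stable, then $\Phi_G\succ0$ on $\ii\R$.

Let $d_1,\dots,d_p\ge0$ be the column degrees of $G$. Then $G$ is \emph{column reduced} if $G(\lambda)\diag(\lambda^{-d_j})$ has a nonsingular limit at infinity, and in this case its size is $\sum_jd_j$. Row reducedness is defined by transposition. For a column reduced $G$ of nonzero degree, let $\varepsilon_j\in\{0,1\}$ be the parity of $d_j$ and put
\[
\alpha(\lambda):=\diag(\lambda^{\varepsilon_j}),\qquad E:=\diag((-1)^{d_j}).
\]
The column-wise splitting of \cite{NHZ} defines matrix polynomials $G_d$ and $G_s$ by
\[
G=D+S,\qquad D(\lambda)=G_d(\lambda^2)\alpha(\lambda),\qquad S(\lambda)=\lambda^{-1}G_s(\lambda^2)\alpha(\lambda).
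\]
Expand $R_G:=G_sG_d^{-1}=\sum_{k\ge0}(-1)^k{\bf s}_k\lambda^{-k}$ at infinity. The \emph{Markov parameters} of $G$ are ${\bf s}_0,\dots,{\bf s}_l$, where $l=2\deg G_d-1$ if all $d_j$ are even and $l=2\deg G_d$ otherwise.

After a constant unitary left factor, which does not affect the Hermitian property, these parameters are arranged in \cite{NHZ} into two rectangular block Hankel matrices ${\bf H}_0$ and ${\bf H}_1$ of orders $\sum_j\lceil d_j/2\rceil$ and $\sum_j\lfloor d_j/2\rfloor$. By \cite[Theorem 4.9]{NHZ}, if the Markov parameters are Hermitian, then $G$ is stable if and only if ${\bf H}_0\succ0$ and ${\bf H}_1\succ0$. We need this theorem only to interpret our results.

The proofs use the following two facts.

\emph{Spectral factorization} \cite{Yak,You}. A real matrix polynomial that is Hermitian positive definite on $\ii\R$ equals $\Phi_G$ for some stable real matrix polynomial $G$.

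\emph{Popov form} \cite[Section 6.7]{Kai}. Every submodule of $\R[s]^{1\times p}$ of finite codimension $N$ is generated by the rows of a row reduced matrix $K(s)$ with the following properties. Its row degrees $\kappa_1,\dots,\kappa_p$ add up to $N$. The entry $K_{jj}$ is monic of degree $\kappa_j$, and the other entries of the $j$-th column have degree less than $\kappa_j$.

\section{Spectral densities, root squaring and interpolation}\label{Sec3}

We first express the Hermitian condition in two ways, one suited to left multiples and one to right multiples. For a column reduced $G$ put
\[
\Omega_G(\lambda):=G(\lambda)EG(-\lambda)^{-1}.
\]
Then $\Omega_G(\lambda)\Omega_G(-\lambda)=I_p$ and $\Omega_G(\infty)=I_p$.

\begin{proposition}\label{ProHerm}
For a column reduced $G$ of nonzero degree, the following are equivalent:
\begin{enumerate}
\item[\rm(i)] the Markov parameters of $G$ are Hermitian;
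\item[\rm(ii)] $\Phi_G(-\lambda)=E\Phi_G(\lambda)E$;
\item[\rm(iii)] $\Omega_G^\vee=\Omega_G$.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider the polynomial $Z:=G_d^\vee G_s-G_s^\vee G_d=G_d^\vee(R_G-R_G^\vee)G_d$. If $Z=0$, then (i) holds. Conversely, (i) gives $Z=O(\lambda^{2\deg G_d-l-1})$ at infinity. This forces $Z=0$ if some $d_j$ is odd. If all $d_j$ are even, then $Z$ is constant, and it vanishes because $G_s(0)=0$.

Since $G(-\lambda)E=D-S$, we have
\[
E\Phi_G(\lambda)-\Phi_G(-\lambda)E=(D-S)^\vee(D+S)-(D+S)^\vee(D-S)=2\lambda^{-1}\alpha(\lambda)Z(\lambda^2)\alpha(\lambda).
\]
So (ii) is also equivalent to $Z=0$. Finally, (iii) reads $G^\vee(-\lambda)^{-1}EG^\vee(\lambda)=G(\lambda)EG(-\lambda)^{-1}$, which becomes (ii) after clearing denominators.
\end{proof}

Let $d_1,\dots,d_p\geq0$ be integers of the same parity, not all zero, and put $\Delta(s):=\diag((1-s)^{d_j/2})$ for $s\le0$. We call a real symmetric matrix polynomial $P(s)$ \emph{positive of type} $(d_j)$ if $\Delta^{-1}P\Delta^{-1}$ extends to a continuous positive definite function on $[-\infty,0]$.

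\begin{proposition}\label{ProFactor}
Let $P$ be positive of type $(d_j)$.
\begin{enumerate}
\item[\rm(i)] Every stable $G$ with $\Phi_G(\lambda)=P(\lambda^2)$ is of Hurwitz type and has column degrees $d_j$.
\item[\rm(ii)] If $F$ is real and stable and $P(\lambda^2)F(\lambda)^{-1}$ is a polynomial, then $F$ has a real Hurwitz-type left multiple with column degrees $d_j$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The Gram matrix of $G(\ii\omega)\diag(\omega^{-d_j})$ has a positive definite limit as $\omega\to+\infty$. Hence $G$ is column reduced with column degrees $d_j$. Now $E=\pm I_p$ and $\Phi_G$ is even, so Proposition \ref{ProHerm} applies.

(ii) Take a stable real $G$ with $\Phi_G(\lambda)=P(\lambda^2)$. In the identity
\[
G(\lambda)F(\lambda)^{-1}=G^\vee(-\lambda)^{-1}\cdot P(\lambda^2)F(\lambda)^{-1}
\]
the left side has poles only in the open left half-plane, and the right side only in the open right half-plane. Thus $GF^{-1}$ is a polynomial.
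\end{proof}

The divisibility condition in (ii) is handled by a matrix form of root squaring.

\begin{proposition}\label{ProK}
Let $F$ be real and stable of size $N$, and let $f=\det F$. The module
\[
\mathcal M:=\{g\in\R[s]^{1\times p}: g(\lambda^2)F(\lambda)^{-1}\text{ is a polynomial}\}
\]
has codimension $N$. Its Popov basis $K$ satisfies $K(\lambda^2)=W(\lambda)F(\lambda)$, where $W$ is a polynomial and $\det W$ is a nonzero constant times $f(-\lambda)$. In particular, $\det K$ has no zeros in $(-\infty,0]$.
\end{proposition}

\begin{proof}
As $f(\lambda)$ and $f(-\lambda)$ are coprime, some real polynomial is congruent to $\lambda$ modulo $f(\lambda)$ and to $-\lambda$ modulo $f(-\lambda)$. Its even part is congruent to $\lambda$ modulo $f$. Since $f$ annihilates the $N$-dimensional space $\R[\lambda]^{1\times p}/\R[\lambda]^{1\times p}F$, the map $g\mapsto g(\lambda^2)$ into this space is onto. Its kernel is $\mathcal M$. The even polynomial $\det K(\lambda^2)$ has degree $2N$ and is divisible by $f(\lambda)$. It is therefore a constant times $f(\lambda)f(-\lambda)$.
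\end{proof}

The choice $P=K^TK$ already gives a left multiple of size $2N$. To do better we insert a rational weight between the two factors. For each $r$ write
\begin{equation}\label{kh}
K^{-1}e_r=k_r/h_r,
\end{equation}
where $k_r$ is a real vector polynomial whose entries have no common zero. The scalar $h_r$ is a polynomial, because $Kk_r=h_re_r$.

\begin{proposition}\label{ProY}
Let $\psi$ be a real divisor of $\det K$ such that $\psi K^{-1}$ is a polynomial. Fix $r$ and put $q_r:=h_r^2/\gcd(h_r^2,\psi)$. Let $m_1,\dots,m_p$ be integers that are either all nonnegative, or satisfy
\begin{equation}\label{mj}
-\deg q_r\le m_r\le-1,\qquad m_j\ge\max\{0,-m_r-2\}\quad(j\ne r).
\end{equation}
Put $\Lambda(s):=\diag((1-s)^{m_j/2})$. Then there is a real symmetric rational matrix $Y$ such that $K^TY$ is a polynomial and $\Lambda^{-1}Y\Lambda^{-1}$ extends to a continuous positive definite function on $[-\infty,0]$.
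\end{proposition}

\begin{proof}
If all $m_j\ge0$, take $Y=\Lambda^2$. Assume \eqref{mj}. The real symmetric rational matrices $Y$ with polynomial $K^TY$ form an $\R[s]$-module $\mathcal Y$. It contains all real symmetric polynomials, and its elements have no poles in $(-\infty,0]$.

Choose a real polynomial row $u$ with $uk_r=1$. Then $Y_0:=\psi\,(uK^{-1})^T(uK^{-1})$ lies in $\mathcal Y$. Its $(r,r)$ entry is $\psi/h_r^2$, whose reduced denominator is $q_r$. Multiplying $Y_0$ by a suitable scalar polynomial and discarding the polynomial part, we obtain a strictly proper $Y_1\in\mathcal Y$ with
\[
(Y_1)_{rr}=\pm(1-s)^{\deg q_r+m_r}/q_r(s),
\]
where the sign makes this entry positive on $(-\infty,0]$. By \eqref{mj}, the matrix $\Lambda^{-1}Y_1\Lambda^{-1}$ is continuous on the compact interval $[-\infty,0]$, and its $(r,r)$ entry is positive there. A Schur complement shows that
\[
Y:=Y_1+c\sum_{j\ne r}(1-s)^{m_j}e_je_j^T
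\]
has the required properties for large $c$.
\end{proof}

For such a $Y$, the matrix
\begin{equation}\label{PY}
P:=K^TYK=(\Lambda K)^T(\Lambda^{-1}Y\Lambda^{-1})(\Lambda K)
\end{equation}
is a symmetric polynomial with rows in $\mathcal M$. It is positive of type $(d_j)$ as soon as $\Lambda K\Delta^{-1}$ has a nonsingular limit at $-\infty$, and then Proposition \ref{ProFactor}(ii) applies.

The last proposition of this section serves the lower bounds. Recall that distinct real powers form a Chebyshev system on $(0,\infty)$, by Descartes' rule of signs.

\begin{proposition}\label{ProPower}
Let $s_1,\dots,s_N$ be distinct positive numbers and $\chi(s):=\prod_\nu(s-s_\nu)$.
\begin{enumerate}
\item[\rm(i)] If $\theta>-1$ is not an integer and $a$ is a polynomial with $\theta+\deg a<N-1$, then
\[
\sum_{\nu=1}^N\frac{s_\nu^\theta a(s_\nu)}{\chi'(s_\nu)}=\frac{\sin\pi\theta}{\pi}\int_0^\infty\frac{t^\theta a(-t)}{\chi(-t)}\,dt .
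\]
\item[\rm(ii)] Let $\theta_1,\dots,\theta_p\in\R$ be distinct modulo $1$, and let $y_\nu=(\pm s_\nu^{\theta_j})_{j=1}^p$, with signs depending only on $j$. Let $0\le\delta_j\le N$ be integers. The space $\mathcal V(\delta)$ of vector polynomials $v$ such that $\deg v_j\le N-1-\delta_j$ for all $j$ and $v(s_\nu)$ is a multiple of $y_\nu$ for all $\nu$ has dimension $\max\{0,N-\sum_j\delta_j\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), integrate $s^\theta a(s)/\chi(s)$ over a keyhole contour around $(-\infty,0]$. For (ii), write $v(s_\nu)=\chi'(s_\nu)w_\nu y_\nu$, so that $v/\chi=\sum_\nu w_\nu y_\nu/(s-s_\nu)$. The degree bounds become
\begin{equation}\label{moments}
\sum_{\nu=1}^N w_\nu s_\nu^{\theta_j+k}=0,\qquad 0\le k<\delta_j,\quad j=1,\dots,p.
\end{equation}
The exponents are distinct, so this system has maximal rank.
\end{proof}

\section{Sizes of Hurwitz-type multiples}\label{Sec4}

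\subsection{Left multiples}

The first two lower bounds come from one explicit family. Let $C(\lambda)$ be the $p\times p$ matrix with ones on the superdiagonal, $-\lambda$ in position $(p,1)$ and zeros elsewhere. Put
\[
F_{p,N}(\lambda):=\prod_{\nu=1}^N\big(C(\lambda)-\nu I_p\big).
\]
Then $\det F_{p,N}=\pm\prod_\nu(\lambda+\nu^p)$, so $F_{p,N}$ is stable of size $N$. Its eigenvalue $\lambda_\nu=-\nu^p$ has the eigenvector
\begin{equation}\label{eigvec}
x_\nu=(1,\nu,\dots,\nu^{p-1})^T=\big(s_\nu^{(j-1)/(2p)}\big)_{j=1}^p,\qquad s_\nu:=\lambda_\nu^2 .
\end{equation}
Every left multiple $G$ satisfies $\Phi_G(\lambda_\nu)x_\nu=0$. As before, $\chi(s)=\prod_\nu(s-s_\nu)$.

\begin{theorem}\label{ThmLeft}
Let $p\ge2$ and $N\ge2$. Every stable $F\in\R[\lambda]^{p\times p}$ of size $N$ has a real Hurwitz-type left multiple of size at most $2N-2$. Every Hurwitz-type left multiple of $F_{2,N}\oplus I_{p-2}$ has size at least $2N-2$.
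\end{theorem}

\begin{proof}
\emph{The upper bound.} We use Proposition \ref{ProY} with $\psi=\operatorname{lcm}(h_1,\dots,h_p)$.

Suppose first that $\deg q_r\ge2$ for some $r$. Then $\kappa_r\ge1$, since $\kappa_r=0$ would give $Ke_r=e_r$. Take $m_r=-2$ and $d_r=2\kappa_r-2$, and take $m_j=0$ and $d_j=2\kappa_j$ for $j\neq r$. By the Popov degree conditions, $\Lambda K\Delta^{-1}$ has a limit at $-\infty$. Its $j$-th column is $\pm e_j$ for $j\ne r$, and its $(r,r)$ entry is $\pm1$. So the limit is nonsingular, and \eqref{PY} yields a multiple of size $2N-2$.

Suppose now that $\deg q_r\le1$ for all $r$. Each maximal prime power dividing $\psi$ divides some $h_r$, and then it divides $q_r$. Hence $\psi$ has only simple real zeros, and $\deg h_r=\deg q_r\le1$ for all $r$. Compare \eqref{kh} with $K^{-1}=\diag(s^{-\kappa_j})(I_p+O(1/s))$. The diagonal entries give $\kappa_j\le1$ for all $j$. The off-diagonal entries of a row of $K^{-1}$ with $\kappa_j=1$ are $O(s^{-2})$, so they vanish. After a simultaneous permutation of rows and columns, $K$ has the form below, with $B$ constant and $T$ diagonal and negative definite. We define $G$ accordingly:
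\[
K(s)=\begin{bmatrix}sI_N-T^2&0\\ B&I\end{bmatrix},\qquad
G(\lambda):=\begin{bmatrix}\lambda I_N-T&0\\ \lambda BT^{-1}&I\end{bmatrix}.
\]
The matrix $[\lambda I-T\ \ 0]F^{-1}$ equals $(\lambda I+T)^{-1}$ times a polynomial. It has no poles in the right half-plane, so it is a polynomial. The second block row of $G$ is $[B\ \ I]+BT^{-1}[\lambda I-T\ \ 0]$. Thus $G$ is a stable column reduced left multiple of $F$, of size $N\le2N-2$. Its first block row contributes $(T^2-\lambda^2I)\oplus0$ to $\Phi_G$, and its second block row $g$ satisfies $g(-\lambda)=g(\lambda)E$. So Proposition \ref{ProHerm}(ii) holds.

\emph{The lower bound.} Suppose that a Hurwitz-type left multiple $G$ has $d_1+d_2\le2N-3$. Let $\{j,j'\}=\{1,2\}$ with $d_j\le d_{j'}$, and let $\varepsilon$ be the parity of $d_1+d_2$. By Proposition \ref{ProHerm},
\[
(\Phi_G)_{jj}=a(\lambda^2),\qquad(\Phi_G)_{jj'}=\lambda^\varepsilon b(\lambda^2),
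\]
where $a$ and $b$ have degree at most $N-2$ and $a>0$ on $(-\infty,0]$. The $j$-th row of $\Phi_G(\lambda_\nu)$ annihilates $(1,s_\nu^{1/4},0,\dots,0)^T$. Hence $b(s_\nu)=\pm s_\nu^\theta a(s_\nu)$, where the sign and the exponent $\theta\in\{\frac14,-\frac14,-\frac34\}$ do not depend on $\nu$. Since $\deg b\le N-2$, Proposition \ref{ProPower}(i) gives
\[
0=\sum_{\nu}\frac{b(s_\nu)}{\chi'(s_\nu)}=\pm\frac{\sin\pi\theta}{\pi}\int_0^\infty\frac{t^\theta a(-t)}{\chi(-t)}\,dt .
\]
This is impossible, because the integrand has constant nonzero sign.
\end{proof}

The factor two does not depend on the padding by $I_{p-2}$, and it survives perturbation.

\begin{theorem}\label{ThmOpen}
Let $p\ge2$, $n\ge1$ and $N=np$. There is a nonempty open set of stable monic real $p\times p$ polynomials of degree $n$ such that every Hurwitz-type left multiple of any of them satisfies $\sum_j\lceil d_j/2\rceil\ge N-1$. Thus ${\bf H}_0$ alone has order at least $N-1$, and the size is at least $2N-p-2$.
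\end{theorem}

\begin{proof}
Since $C(\lambda)^p=-\lambda I_p$, the polynomial $F_{p,N}$ has degree $n$, and its leading coefficient is $(-1)^n$ times a unit lower triangular matrix. A constant left factor turns it into a monic polynomial $F_0$ with the eigenvectors \eqref{eigvec}.

Suppose that $G$ is a Hurwitz-type left multiple of $F_0$ with $\sum_j\lceil d_j/2\rceil\le N-2$. Choose integers $\delta_j\ge\lceil d_j/2\rceil$ with sum $N-2$. By Proposition \ref{ProHerm}, $\alpha(-\lambda)\Phi_G(\lambda)\alpha(\lambda)=P(\lambda^2)$ for a matrix polynomial $P$. It satisfies
\begin{equation}\label{Pcond}
\deg P_{jk}\le\delta_j+\delta_k,\qquad P(s)\succ0\quad(s<0),\qquad P(s_\nu)y_\nu=0,
\end{equation}
where $y_\nu:=\alpha(\lambda_\nu)^{-1}x_\nu=(\pm s_\nu^{\theta_j})_j$ and $\theta_j=\frac{j-1}{2p}-\frac{\varepsilon_j}2$. The $\theta_j$ are distinct points of $[-\frac12,\frac12)$, so the real space $\mathcal V(\delta)$ has dimension two.

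Let $\delta_r$ be the largest of the $\delta_j$ and put $L:=N-1-\delta_r\ge1$. We claim that $\mathcal V(\delta)$ has a basis $v,\tilde v$ with the following property.
\begin{itemize}
\item[$(*)$] The component $v_r$ has $L$ distinct negative zeros $\xi$. At each of them $v(\xi)\neq0$, and the numbers $\tilde v_r(\xi)v_r'(\xi)$ are nonzero and of one sign.
\end{itemize}

Let $0\ne v\in\mathcal V(\delta)$. Then $v_r\ne0$, since $v_r$ determines the numbers $w_\nu$. The equations \eqref{moments} with $j\ne r$ say that
\begin{equation}\label{gamma}
\sum_\nu \frac{s_\nu^{\gamma}v_r(s_\nu)}{\chi'(s_\nu)}=0
\end{equation}
for the $L-1$ distinct nonintegers $\gamma=\theta_j-\theta_r+k$, all of which lie in $(-1,\delta_r)$. By Proposition \ref{ProPower}(i), the function $v_r(-t)/\chi(-t)$ is orthogonal on $(0,\infty)$ to these powers $t^\gamma$. So $v_r$ has at least $L-1$ sign changes on $(-\infty,0)$. As $\deg v_r\le L$, it has no multiple negative zero. This holds for every nonzero element of $\mathcal V(\delta)$. Hence, for any basis $v,\tilde v$, the Wronskian $\tilde v_rv_r'-\tilde v_r'v_r$ has no negative zero.

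Now choose $v\ne0$ so that \eqref{gamma} holds for one further exponent in $(-1,0)$. Then $v_r$ has $L$ sign changes. If $v(\xi)=0$ for some $\xi<0$, then $v/(s-\xi)$ lies in $\mathcal V(\delta_1+1,\dots,\delta_p+1)$, which is the zero space because $p\ge2$. Completing $v$ to a basis proves $(*)$.

By \eqref{Pcond}, $Pv/\chi$ is a polynomial, and $a:=v^TPv/\chi$ and $b:=\tilde v^TPv/\chi$ have degree at most $N-2$. The polynomial $v_rb-\tilde v_ra$ vanishes at every $s_\nu$, because $v(s_\nu)$ and $\tilde v(s_\nu)$ are parallel. Hence the rational function $(v_rb-\tilde v_ra)/(\chi v_r)$ has poles only at the zeros $\xi$ of $v_r$. It is $O(s^{-2})$ at infinity, so its residues add up to zero:
\[
\sum_\xi\frac{\tilde v_r(\xi)}{v_r'(\xi)}\cdot\frac{v(\xi)^TP(\xi)v(\xi)}{\chi(\xi)^2}=0 .
\]
This contradicts $(*)$ and \eqref{Pcond}.

Finally, let $F$ be real, monic and close to $F_0$. Its eigenvalues remain simple and negative, and its eigenvectors vary continuously. The linear system for $w$ that defines $\mathcal V(\delta)$ keeps its full rank. So $v$ and $\tilde v$ can be continued, and $(*)$ persists. The residue argument used only $(*)$ and \eqref{Pcond}. Since there are finitely many choices of $(\varepsilon_j)$ and $(\delta_j)$, one neighborhood of $F_0$ serves for all of them.
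\end{proof}

We turn to multiples with a nonsingular leading coefficient, whose Hankel matrices have square blocks. Checking the residues of $n(p+2)$ modulo $4$ in \eqref{beta} gives
\begin{equation}\label{minmax}
\beta(n,p)=\max_{\delta\in\mathbb Z}\,\min\{np-2\delta,\ 2n+2\delta\},
\end{equation}
with the maximum attained at $\delta=\lfloor(n(p-2)+1)/4\rfloor$.

\begin{theorem}\label{ThmSquare}
Let $p\ge2$ and $n\ge2$. Every stable monic $F\in\R[\lambda]^{p\times p}$ of degree $n$ has a real Hurwitz-type left multiple of degree $\beta(n,p)$ with a nonsingular leading coefficient. For some such $F$, no Hurwitz-type left multiple with a nonsingular leading coefficient has smaller degree.
\end{theorem}

\begin{proof}
Write $N=np$ and $\beta=\beta(n,p)$.

\emph{The upper bound.} Let $\kappa_r$ be the largest row degree of $K$. We apply Proposition \ref{ProY} with $\psi=\det K$ and $m_j=\beta-2\kappa_j$, and we take all $d_j=\beta$. Since $K$ is row reduced, $\Lambda K\Delta^{-1}$ has a nonsingular limit. It remains to check the hypotheses on the $m_j$.

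A nonzero polynomial row times the monic $F$ has degree at least $n$, so all $\kappa_j\ge n/2$. For $j\ne r$ this gives $\kappa_j+\kappa_r\le n(p+2)/2$, and hence
\[
2\kappa_j\le2\Big\lfloor\frac{n(p+2)}4\Big\rfloor\le\beta,\qquad
\kappa_j+\kappa_r-1\le\Big\lfloor\frac{n(p+2)}2\Big\rfloor-1\le\beta .
\]
These are the inequalities $m_j\ge0$ and $m_j\ge-m_r-2$. If $m_r\ge0$, we are done.

Let $\beta<2\kappa_r$ and put $\delta:=\deg k_r$. Row reducedness and \eqref{kh} give $\deg h_r=\kappa_r+\delta$. In the identity
\[
F(\lambda)k_r(\lambda^2)=h_r(\lambda^2)W(\lambda)^{-1}e_r,
\]
the factor $W^{-1}$ has no poles in the left half-plane, while $h_r(\lambda^2)$ has $\kappa_r+\delta$ zeros there. The left side is a nonzero vector polynomial of degree $n+2\delta$. Thus $\kappa_r\le n+\delta$, and so $\beta<2n+2\delta$. By \eqref{minmax} this forces $\beta\ge N-2\delta$. Consequently
\[
\deg q_r\ge2\deg h_r-N=2\kappa_r+2\delta-N\ge-m_r ,
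\]
which completes the verification of \eqref{mj}.

\emph{The lower bound.} Put $\delta=\lfloor(n(p-2)+1)/4\rfloor$ and $\rho=n+2\delta$. Since $\lfloor n/2\rfloor\ge n/3$, we can write $\delta=t_1+\dots+t_{p-1}$ with integers $0\le t_j\le n/2$. The numbers $c_j:=n-2t_j\geq0$ add up to $N-\rho$. Define the rows
\[
g_j(\lambda):=\lambda^{2t_j}e_j^T-e_{j+1}^T,\qquad j=1,\dots,p-1 .
\]
Let $k(\lambda)$ and $y(\lambda)$ be the vector polynomials with first entries $1$ and $0$, respectively, determined by
\[
g_jk=0,\qquad g_jy=\lambda^{c_1+\dots+c_{j-1}} .
\]
Then $k$ is even of degree $2\delta$. Put $x:=k+(\lambda+1)^\rho y$.

We claim that a polynomial row $g$ of degree less than $n$ with $gx\equiv0\pmod{(\lambda+1)^N}$ is zero. Indeed, $gk$ is divisible by $(\lambda+1)^\rho$ and has degree less than $\rho$, so $gk=0$. The rows $e_1^T,g_1,\dots,g_{p-1}$ form a unimodular matrix, and therefore $g=\sum_j\varphi_jg_j$ with polynomials $\varphi_j$. The leading coefficients of the $g_j$ are linearly independent, so $\deg\varphi_j<c_j$. Now $gy=\sum_j\varphi_j\lambda^{c_1+\dots+c_{j-1}}$ is divisible by $(\lambda+1)^{N-\rho}$ and has degree less than $N-\rho$. It vanishes, and hence so do all $\varphi_j$.

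By a dimension count, $g\mapsto gx$ maps the real rows of degree less than $n$ bijectively onto $\R[\lambda]/((\lambda+1)^N)$. So there is a real monic $F$ of degree $n$ with $Fx\equiv0\pmod{(\lambda+1)^N}$. Multiplying by $\adj F$ and using $x_1=1$ gives $\det F=(\lambda+1)^N$. Thus $F$ is stable.

Let $G$ be a Hurwitz-type left multiple of $F$ of degree $m$ with a nonsingular leading coefficient. Then $\Phi_G$ is even and $\Phi_G^\vee=\Phi_G$. Both $\Phi_Gx$ and $x^T\Phi_G$ are therefore divisible by $(\lambda+1)^N$, whence
\[
k^T\Phi_Gk\equiv(\lambda+1)^{2\rho}\,y^T\Phi_Gy\pmod{(\lambda+1)^N}.
\]
The polynomial $k^T\Phi_Gk$ is even, positive on $\ii\R$, and of degree at most $2m+4\delta$. It vanishes to order at least $\min\{N,2\rho\}$ at $-1$, and hence also at $1$. We conclude that $m\ge\min\{N-2\delta,2n+2\delta\}=\beta$.
\end{proof}

The gap between Theorems \ref{ThmLeft} and \ref{ThmSquare} already occurs for an elementary mechanical system.

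\begin{example}
A chain of $p\geq2$ unit masses and springs with one damper leads to
\[
F(\lambda)=\lambda^2I_p+\lambda e_pe_p^T+T,\qquad T=\operatorname{tridiag}(-1,2,-1).
\]
This polynomial is stable, because $T\succ0$ and no eigenvector of $T$ has last entry zero. The first $p-1$ rows of $sI_p+T$ belong to $\mathcal M$, so the row degrees of $K$ are $1,\dots,1,p+1$ in some order. A Hurwitz-type left multiple $G$ of degree $m$ with a nonsingular leading coefficient has $\Phi_G(\lambda)=P(\lambda^2)$. The real parts of the coefficients of $P$ form a regular polynomial of degree $m$ with rows in $\mathcal M$. Since $K$ is row reduced, $m\ge p+1$. For odd $p$ this number equals $\beta(2,p)$.

For $p=101$, a left multiple with square Hankel blocks thus needs size $10302$. With rectangular blocks, size at most $402$ suffices by Theorem \ref{ThmLeft}.
\end{example}

\subsection{Right multiples}

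For right multiples the worst case is slightly larger than for left multiples, whereas the typical case can be much smaller.

\begin{theorem}\label{ThmRight}
Every stable $F\in\R[\lambda]^{p\times p}$ of size $N\ge1$ has a real Hurwitz-type right multiple of size $2N$. If $p\ge2$ and $N$ is even, then some such $F$ has no Hurwitz-type right multiple of smaller size.
\end{theorem}

\begin{proof}
\emph{The upper bound.} Choose a stable real $U$ with $\Phi_U(\lambda)=\Phi_F(-\lambda)$. Then $U$ has size $N$, and $U(-\lambda)$ has the same spectral density as $F$. Proposition \ref{ProK}, applied to $U^T$, gives $K(\lambda^2)^T=U(-\lambda)V(\lambda)$, where $V(\lambda):=W(-\lambda)^T$ is stable. Hence $\Phi_{FV}(\lambda)=K(\lambda^2)K(\lambda^2)^T$. Since $K$ is row reduced, $KK^T$ is positive of type $(2\kappa_j)$. Proposition \ref{ProFactor}(i) shows that $FV$ is of Hurwitz type and of size $2N$.

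\emph{The lower bound.} Take distinct points $\mu_1,\dots,\mu_{N/2}$ with negative real parts and positive imaginary parts. Write $\prod_\nu(\lambda-\mu_\nu)=f_1+\ii f_2$ with real polynomials $f_1,f_2$, and put
\[
F:=\begin{bmatrix}f_1&-f_2\\ f_2&f_1\end{bmatrix}\oplus I_{p-2},\qquad y_\pm:=(1,\pm\ii,0,\dots,0).
\]
Then $F$ is stable of size $N$, and $y_+F(\mu_\nu)=y_-F(\bar\mu_\nu)=0$.

Let $G$ be a Hurwitz-type right multiple and $\Omega:=\Omega_G$. This function is analytic in the closed left half-plane. It is unitary on $\ii\R$, because $\Omega^\vee(-\lambda)=\Omega(-\lambda)=\Omega(\lambda)^{-1}$. Let $H^2\subset L^2(\ii\R;\C^p)$ be the Hardy space of the left half-plane. The dimension of $\mathcal K:=H^2\ominus\Omega H^2$ is the number of zeros of $\det\Omega=\pm\det G(\lambda)/\det G(-\lambda)$ in that half-plane, which is the size of $G$.

Since $y_+\Omega(\mu_\nu)=y_-\Omega(\bar\mu_\nu)=0$, the space $\mathcal K$ contains the spaces of reproducing kernels
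\[
\mathcal X_+:=\operatorname{span}\Big\{\frac{y_+^*}{\lambda+\bar\mu_\nu}\Big\}_\nu,\qquad
\mathcal X_-:=\operatorname{span}\Big\{\frac{y_-^*}{\lambda+\mu_\nu}\Big\}_\nu .
\]
Each has dimension $N/2$, and they are orthogonal because $y_+y_-^*=0$.

Consider the isometry $(Jx)(\lambda):=\Omega(\lambda)x(-\lambda)$ of $L^2$. From $\Omega^\vee=\Omega$ we get $\Omega(\bar\mu_\nu)y_+^*=0$, so $J\mathcal X_+\subset H^2$. Moreover $J\mathcal X_+\perp\Omega H^2$, since $x(-\lambda)\perp H^2$ for $x\in H^2$. Thus $J\mathcal X_+\subset\mathcal K$. For $x\in\mathcal X_+$, the function $x(-\lambda)$ is finite at each $\mu_\nu$, so $y_+(Jx)(\mu_\nu)=0$. This means that $J\mathcal X_+\perp\mathcal X_+$. The same statements hold for $\mathcal X_-$.

It follows that $\mathcal X_++J\mathcal X_-$ and $\mathcal X_-+J\mathcal X_+$ are orthogonal subspaces of $\mathcal K$. The first sum is direct: the row $y_-$ annihilates $\mathcal X_+$, but it annihilates no nonzero element of $J\mathcal X_-$, because $y_-\Omega(\infty)y_-^*=2$. The second sum is direct for the same reason. Hence $\dim\mathcal K\ge2N$.
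\end{proof}

\begin{theorem}\label{ThmGeneric}
Let $n\ge1$ and $N=2n$. For all stable monic $F\in\R[\lambda]^{2\times2}$ of degree $n$ outside a proper algebraic subset, the least size of a Hurwitz-type right multiple is $\lfloor(4N+1)/3\rfloor$. It is attained by a real multiple.
\end{theorem}

\begin{proof}
We may assume that $F$ has simple eigenvalues $\lambda_\nu$. Let $y_\nu$ be corresponding left eigenvectors. Then $G$ is a right multiple of $F$ if and only if $y_\nu G(\lambda_\nu)=0$ for all $\nu$. For $L\ge1$, let $\mathcal W_L$ be the complex space of matrix polynomials
\[
M=\begin{bmatrix}a+b&c\\ c&a-b\end{bmatrix}\quad\text{with}\quad y_\nu M(\lambda_\nu)=0\quad(\nu=1,\dots,N),
\]
where $a$ has the parity of $L$ and degree at most $L$, while $b$ and $c$ have the opposite parity and degree less than $L$. Call $M$ \emph{admissible} if $\deg a=L$.

\emph{From multiples to admissible elements.} Let $G$ be a Hurwitz-type right multiple of size $L$, and put
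\[
M_0(\lambda):=G(\lambda)E\adj G(-\lambda)=\det G(-\lambda)\,\Omega_G(\lambda).
\]
Then $M_0(-\lambda)=(-1)^L\adj M_0(\lambda)$. So the scalar part of $M_0$ has the parity of $L$, and the traceless part has the opposite parity. Since $\Omega_G(\infty)=I_2$, their degrees are $L$ and less than $L$, respectively. Clearly $y_\nu M_0(\lambda_\nu)=0$. As $F$ is real and $\Omega_G^\vee=\Omega_G$, we also have $\Omega_G(\lambda_\nu)y_\nu^T=(\bar y_\nu\Omega_G(\bar\lambda_\nu))^*=0$. Hence $M_0+M_0^T$ is an admissible element of $\mathcal W_L$.

\emph{From admissible elements to multiples.} Suppose that $\mathcal W_L$ has an admissible element $M$. We construct a real Hurwitz-type right multiple of size at most $L$. The space $\mathcal W_L$ is closed under conjugation of coefficients, so we may take $M$ real. The common zeros of $a,b,c$ on $\ii\R$ define a real even or odd factor. We divide it out, which can only lower $L$. On $\ii\R$ we then have
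\[
(-1)^L\det M=|a|^2+|b|^2+|c|^2>0 .
\]
So $(-1)^L\det M=g(\lambda)g(-\lambda)$ for a stable real polynomial $g$ of degree $L$. With a suitable sign of $g$, the real symmetric function $\Omega(\lambda):=M(\lambda)/g(-\lambda)$ satisfies
\[
\Omega(\infty)=I_2,\qquad\Omega(\lambda)\Omega(-\lambda)=I_2,\qquad y_\nu\Omega(\lambda_\nu)=0 .
\]

Put $(Ju)(\lambda):=\Omega(\lambda)u(-\lambda)$, and let $\mathcal U$ be the module of all $u\in\R[\lambda]^2$ for which $Ju$ is a polynomial. It contains $g\,\R[\lambda]^2$, so its basis matrices are stable. The map $J$ is an involution of $\mathcal U$. If $u\in\mathcal U$ has degree $d$, then $\frac12(u+(-1)^dJu)$ has the same leading term as $u$. Apply this operation to the columns of a column reduced basis matrix of $\mathcal U$. The result $G$ is column reduced of the same size, so it is again a basis matrix. It satisfies $\Omega(\lambda)G(-\lambda)=G(\lambda)E$. Thus $\Omega_G=\Omega$ and $y_\nu G(\lambda_\nu)=0$, and $G$ is a Hurwitz-type right multiple by Proposition \ref{ProHerm}. Its size is $L$, because $\det\Omega=\pm g(\lambda)/g(-\lambda)$.

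\emph{Counting.} Write $y_\nu=(\eta_\nu,\zeta_\nu)$, assume $\eta_\nu^2+\zeta_\nu^2\ne0$, and put $u_\nu:=(\zeta_\nu-\ii\eta_\nu)/(\zeta_\nu+\ii\eta_\nu)$. The condition $y_\nu M(\lambda_\nu)=0$ says that the value of $(a,b+\ii c,b-\ii c)$ at $\lambda_\nu$ is a multiple of $(1,u_\nu,u_\nu^{-1})$. Let $\varepsilon$ be the parity of $L$ and write
\[
a=\lambda^\varepsilon v_1(\lambda^2),\qquad b+\ii c=\lambda^{1-\varepsilon}v_2(\lambda^2),\qquad b-\ii c=\lambda^{1-\varepsilon}v_3(\lambda^2).
\]
The polynomials $v_1,v_2,v_3$ have $\lfloor L/2\rfloor+1$, $\lceil L/2\rceil$ and $\lceil L/2\rceil$ coefficients. These are subject to $2N$ linear equations, which state that $v(\lambda_\nu^2)$ is a multiple of $(\lambda_\nu^{1-2\varepsilon},u_\nu,u_\nu^{-1})$.

Let $L\le2N-1$, and regard the $\lambda_\nu$ and $u_\nu$ as independent nonzero complex variables. For $\lambda_\nu=-s_\nu^{1/2}$ and $u_\nu=s_\nu^{1/4}$, with distinct $s_\nu>0$, the system has maximal rank by Proposition \ref{ProPower}(ii). So does the system in which the top coefficient of $v_1$ is omitted. Both ranks are therefore maximal for all data $(\lambda_\nu,y_\nu)_\nu$ outside a proper subvariety of $(\C\times\mathbb P^1)^N$, which has dimension less than $2N$. A monic polynomial with simple eigenvalues is determined by these data, and the monic polynomials of degree $n$ form an affine space of dimension $4n=2N$. Hence the exceptional $F$ lie in a proper complex algebraic subset, whose real points form a proper real algebraic subset.

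For all other $F$, we have $\dim\mathcal W_L=\max\{0,\lceil3L/2\rceil+1-2N\}$, and the nonadmissible elements form a subspace of dimension $\max\{0,\lceil3L/2\rceil-2N\}$. So an admissible element exists exactly when $\lceil3L/2\rceil\ge2N$. The least such $L$ is $\lfloor(4N+1)/3\rfloor$, which is at most $2N-1$.
\end{proof}

\begin{remark}
The lower bounds concern one-sided multiples. With unimodular factors on both sides, a real $F$ can be brought to its Smith form, which has size $N$ and Hermitian Markov parameters. That reduction computes $\det F$ and returns to the scalar test. Our upper bounds use spectral factorization, so they bound the size of a certificate and make no claim about running time. We have not determined the typical size of right multiples for $p\ge3$.
\end{remark}

\end{document}
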